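\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rn}[1]{\|#1\|_{\mathrm{row}}}
\newcommand{\on}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\bd}{bd}

\title{Lifted Diverse Influence: Identifying Dense Nonlinear Mixtures
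from Quadratically Many Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering $d$ latent components from $m$ nonlinearly mixed features requires
structural assumptions. Nguyen and Fu (2025) obtained identifiability by
\emph{Jacobian volume maximization} (J-VolMax) under a \emph{sufficiently
diverse influence} (SDI) condition. We prove it under a strictly weaker
condition, \emph{lifted diverse influence} (LDI). For dense Jacobians the gain
is exponential. SDI needs $m\ge d2^d$, whereas LDI can hold with $m=d^2$ for
$d\ge4$, and holds for random configurations of size $O(d^2)$. This order is
optimal: J-VolMax cannot identify a dense mixture with $m\le d(d-1)/2$.
We also show that J-VolMax decouples into one matrix problem per point. This
yields its weakest pointwise identifiability condition. It also shows that,
even under SDI, J-VolMax has no optimizer unless each weight depends only on
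its own component. Learning a local scale removes that restriction. Finally,
the error in the learned Jacobian is linear in the optimality gap and in the
violation of LDI. For gradients drawn uniformly from a weighted $L_1$ ball,
where SDI fails almost surely, the expected error is $O(d^2/m)$ plus the
optimization error.
\end{abstract}

\section{Introduction}

In \emph{nonlinear mixture model identification} (NMMI), one observes
\begin{equation}\label{eq:model}
x=f(s),\qquad s\in\cS\subseteq\R^d,\quad x\in\cX=f(\cS)\subseteq\R^m,
\end{equation}
and knows neither the embedding $f$ nor the density $p$ of $s$. The task is to
find an encoder $\hat g$ that is \emph{disentangled}, meaning that
\begin{equation}\label{eq:dis}
[\hat g(f(s))]_k=\rho_k(s_{\pi(k)}),\qquad k\in[d],\ s\in\cS,
\end{equation}
for a permutation $\pi$ and invertible scalar functions $\rho_k$.

Independence of the components does not make this possible \cite{hp99}.
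Positive results use auxiliary variables \cite{hst19,kkmh20}, or restrict the
Jacobian $J_f$ to be sparse \cite{znz22,brady23} or to have orthogonal columns
\cite{ima21,simon26}. The \emph{diverse influence component analysis} of Nguyen
and Fu \cite{nf25} needs none of these. Its main theorem states that every
optimal solution of J-VolMax is disentangled if, at every $s$, the feature
gradients satisfy SDI in an $L_1$ ball with weights $w(s)$. The theorem is
attractive because $J_f$ may be dense and $w(s)$ may vary freely.

\medskip\noindent{\bf Open Question.}
Both freedoms turn out to be limited. A dense Jacobian satisfies SDI only if
$m\ge d2^d$, which is over twenty million features for $d=20$. Also, the proof
in \cite{nf25} compares a candidate with an element-wise map whose derivatives
are prescribed by $w(s)$. Such a map exists only if the weights are
\emph{separable}, that is, if each $w_k$ depends on $s_k$ alone. Can dense
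mixtures be identified from polynomially many features, with arbitrary weights?

\medskip\noindent{\bf Contributions.}
We answer this positively. Theorem~\ref{thm:main} extends the main theorem of
\cite{nf25} to LDI, and further to a condition that is necessary among
pointwise conditions. It also determines when J-VolMax has an optimizer, and
shows that a locally scaled version always has one.
Theorem~\ref{thm:count} lowers the number of dense features from $d2^d$ to the
optimal order $d^2$, for explicit and for random configurations.
Theorem~\ref{thm:stable} gives linear error bounds when the optimization or the
assumption is inexact.

\medskip\noindent{\bf Notation.} Symbols are collected in
Appendix~\ref{app:notation}.

\section{Background}

\noindent{\bf Autoencoders as Changes of Coordinates.}
Throughout, $d\ge2$ and $f$ is a $C^1$ embedding. The set $\cS$ is open and
connected, and its slices $\{s\in\cS:s_k=t\}$ are connected; every open convex
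set qualifies. Such connectedness is implicit in \cite{nf25}, where
\eqref{eq:dis} is deduced from a Jacobian. The density $p$ gives positive mass
to every nonempty open subset of $\cS$ and is otherwise arbitrary.

As in \cite{nf25}, the learner is universal. It may use any $C^1$ encoder
$\hat g:\cX\to\R^d$ and any $C^1$ decoder $\hat f$, defined near $\hat g(\cX)$,
with $\hat f(\hat g(x))=x$ on $\cX$. Then $h=\hat g\circ f$ is injective, $J_h$
is invertible, and
\[
J_{\hat f}(h(s))=J_f(s)J_h(s)^{-1}.
\]
Conversely, every injective $C^1$ map $h:\cS\to\R^d$ with invertible Jacobian
arises in this way.

\medskip\noindent{\bf Sufficiently Diverse Influence.}
For positive weights, let $W=\diag(w(s))$, and let $Z=J_f(s)W^{-1}$ have rows
$z_i^\top$. Put $\cC=\conv\{z_1,\dots,z_m\}$. In these coordinates, SDI
\cite[Assumption 3.1]{nf25} asks for weights such that
\begin{equation}\label{eq:sdi}
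d^{-1/2}\cB_2\subseteq\cC\subseteq\cB_1,\qquad
\cC^*\cap\bd(\sqrt d\,\cB_2)=\{\pm1\}^d .
\end{equation}
This is the scattering condition of Tatli and Erdogan \cite{te21} for the
$L_1$ ball, imposed on a Jacobian.

\section{Proposed Approach: Lifted Diverse Influence Analysis}

\subsection{Lifted Diverse Influence}

\noindent{\bf Motivation.}
SDI makes the gradients pin down each of the $2^d$ facets of $\cB_1$
separately. A competing decoder, however, differs from the truth at a given
point by a $d\times d$ matrix, which cannot move the facets independently. We
therefore measure diversity in the space of matrices.

\begin{assumption}[Lifted Diverse Influence (LDI)]\label{as:ldi}
At $s$, there are positive weights $w(s)$ with $z_1,\dots,z_m\in\cB_1$ such
that the sets
\[
\cK=\conv\{z_iu^\top: i\in[m],\ u\in\{\pm1\}^d\},\qquad
\cQ=\{Q\in\R^{d\times d}:\on{Q}\le1/d\}
\]
satisfy (1) $\cQ\subseteq\cK$ and (2) $\cK^*\cap\bd(\cQ^*)=\cP$, where $\cP$ is
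the set of signed permutation matrices.
\end{assumption}

\noindent{\bf Geometry of LDI.}
Write $\rn{A}$ for the largest $L_1$ norm of a row of $A$, and let
\[
\cF(Z)=\{H\in\R^{d\times d}:\rn{ZH}\le1\}.
\]
Since $\max_u z^\top Hu=\|H^\top z\|_1$, we have $\cK^*=\cF(Z)$. The polar
$\cQ^*$ is the nuclear-norm ball of radius $d$. So a matrix $Z$ with rows in
$\cB_1$ satisfies LDI exactly when
\begin{equation}\label{eq:ldi}
\|H\|_*\le d\ \text{ for all }H\in\cF(Z),\quad
\text{with equality only for }H\in\cP .
\end{equation}

\begin{proposition}\label{prop:sdi}
SDI implies LDI, with the same weights.
\end{proposition}

\noindent{\bf Physical Meaning of LDI.}
Each feature has a unit budget of sensitivity to divide among the latent
components. LDI says that any remixing $H$ whose singular values average at
least one, other than a signed permutation, takes some feature over its budget.
Only one such feature is needed for each $H$.

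\medskip\noindent{\bf Discussion.}
LDI is preserved when features are added inside the ball. Unlike SDI, it is
also preserved when a feature changes sign, so a component need not have both
positive and negative effects. Both conditions require some gradients to lie
exactly on the boundary of the ball. Theorem~\ref{thm:stable} covers models in
which none do.

\subsection{Proposed Learning Criterion}

Alongside the autoencoder, we learn a continuous field $\Lambda(x)$ of positive
diagonal matrices:
\begin{equation}\label{eq:crit}
\begin{aligned}
\text{(Scaled J-VolMax)}\qquad
\underset{\hat f,\,\hat g,\,\Lambda}{\text{maximize}}\quad
&\E\big[\log\det(M(x)^\top M(x))\big],\quad
M(x)=J_{\hat f}(\hat g(x))\Lambda(x),\\
\text{subject to}\quad
&\rn{M(x)}\le1,\quad \hat f(\hat g(x))=x,\quad\forall x\in\cX .
\end{aligned}
\end{equation}
Fixing $\Lambda\equiv I$ gives the J-VolMax criterion of \cite{nf25}, whose
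radius we normalize to one. For either criterion, a feasible point is
\emph{$\epsilon$-optimal} if its value is finite and within $\epsilon$ of the
supremum. It is \emph{optimal} if this holds with $\epsilon=0$.

\medskip\noindent{\bf Identifiability Result.}
A square matrix is \emph{monomial} if it has exactly one nonzero entry in each
row and column. Call a rank-$d$ matrix $J\in\R^{m\times d}$ \emph{aligned} if
every maximizer of $|\det G|$ over $G\in\cF(J)$ is monomial.

\begin{theorem}[Identifiability under LDI]\label{thm:main}
Suppose that LDI holds at every $s\in\cS$ or, more generally, that every
$J_f(s)$ is aligned.
\begin{enumerate}
\item[(a)] Scaled J-VolMax has optimal solutions. An encoder belongs to one if
and only if it is disentangled.
\item[(b)] Every optimal solution of J-VolMax is disentangled. One exists if and
only if the weights are separable.
\end{enumerate}
Here $W(s)^{-1}$ is the unique positive diagonal maximizer of $|\det G|$ on
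$\cF(J_f(s))$; under SDI or LDI, this gives the weights of the assumption.
Conversely:
\begin{enumerate}
\item[(c)] If a rank-$d$ matrix $J$ is not aligned, then for the mixture $x=Js$
both criteria have an optimal solution that is not disentangled.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:sdi}, part (b) contains \cite[Theorem 3.2]{nf25}. For
non-separable weights that theorem is thus true but vacuous, and part (a)
supplies the missing guarantee. By part (c), no weaker condition on the
individual matrices $J_f(s)$ suffices.

The proof, in Appendix~\ref{app:main}, has three steps. First, we show that the
supremum of either criterion is the expectation of the pointwise maxima, even
when the pointwise maximizers do not come from any encoder. Second, LDI
determines those maximizers. Third, continuity fixes the permutation, as in
\cite{hst19,nf25}.

\medskip\noindent{\bf Number of Features.}
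Call a matrix \emph{dense} if it has no zero entry. The next result measures
how much weaker LDI is than SDI. To state it, let
\begin{equation}\label{eq:defect}
\delta(H)=\min\Big\{1,\ \min_{\Pi\in\cP}\|H-\Pi\|_F\Big\},\qquad
\eta_\kappa(Z)=\sup_{H\in\cF(Z)}\big\{\|H\|_*+\kappa\,\delta(H)\big\}-d,
\end{equation}
for $\kappa\in(0,1]$ and $Z$ with rows in $\cB_1$. The \emph{defect}
$\eta_\kappa(Z)$ is nonnegative because $I\in\cF(Z)$. If it is zero, then
\eqref{eq:ldi} holds, and we say that $Z$ has \emph{margin} $\kappa$.
Conversely, LDI implies some positive margin (Lemma~\ref{lem:margin}).

\begin{theorem}[Quadratically Many Dense Features]\label{thm:count}\
\begin{enumerate}
\item[(a)] A dense matrix that satisfies SDI has $m\ge d2^d$ rows.
\item[(b)] For $d\ge4$, the least number of rows of a dense matrix that
satisfies LDI is exactly $d^2$.
\item[(c)] Let $\xi$ be a standard Gaussian multiplied by $\sqrt T$, where
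$T>0$ is independent of it and non-constant, with $\E T^2<\infty$. Let
$z_i=X_i/\|X_i\|_1$, where the entries of $X_1,\dots,X_m\in\R^d$ are independent
copies of $\xi$. There are constants $C$ and $\kappa_0>0$, depending only on
the law of $\xi$, such that $Z$ satisfies LDI with margin $\kappa_0$ with
probability at least $1-2^{-\lfloor m/(Cd^2)\rfloor}$.
\item[(d)] If $m\le d(d-1)/2$ and $J_f(s)$ is dense at even one point, then no
disentangled encoder is optimal for either criterion.
\end{enumerate}
\end{theorem}

The matrices in (c) are almost surely dense. Laplace entries give rows that are
uniform on the boundary of $\cB_1$. The proof is in Appendix~\ref{app:count}.

\medskip\noindent{\bf Approximate LDI and Identifiability.}
Now let $w$ be any continuous positive weights for which the rows of
$Z(s)=J_f(s)W(s)^{-1}$ lie in $\cB_1$. For a feasible point, put
\[
H(s)=W(s)J_h(s)^{-1}\Lambda(f(s)),\qquad \mathrm{err}=\E\,\delta(H(s)).
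\]
Thus $\mathrm{err}$ measures how far $J_h$, after rescaling its rows and
columns, is from a signed permutation. If it is zero, the encoder is
disentangled.

\begin{theorem}[Identifiability under Approximate LDI]\label{thm:stable}
Consider an $\epsilon$-optimal solution of either criterion.
\begin{enumerate}
\item[(a)] For every $\kappa\in(0,1]$,
\[
\mathrm{err}\le\frac{\epsilon}{2\kappa}+\Xi_\kappa(f),\qquad
\Xi_\kappa(f)=\E_s\min\{1,\ \eta_\kappa(Z(s))/\kappa\}.
\]
\item[(b)] Suppose that $f$ is random and that, for each fixed $s$, the rows of
$Z(s)$ are independent and uniform in $\cB_1$. Then
$\E_f\,\Xi_{\kappa_0}(f)\le C'd^2/m$ for absolute constants $C',\kappa_0>0$.
\item[(c)] Suppose that $\cS=(0,1)^d$, $p\ge p_0>0$, $H(\cdot)$ is
$L$-Lipschitz, and $\on{\Lambda}\on{W}\le L$. If $\mathrm{err}$ is below a
positive constant depending only on $(d,p_0,L)$, then there are a permutation
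$\pi$ and strictly monotone functions $\rho_k$ with
\[
\int_\cS\big|[\hat g(f(s))]_k-\rho_k(s_{\pi(k)})\big|\,ds
\le\frac{2dL}{p_0}\,\mathrm{err},\qquad k\in[d].
\]
\end{enumerate}
\end{theorem}

Gradients drawn from the ball are used in \cite{nf25} to argue that large $m$
favors SDI. In the model of (b), SDI in fact fails almost surely at each $s$,
for every finite $m$ (Section~\ref{sec:ex}). Part (b) shows that the intuition
about large $m$ is nevertheless right, and gives a rate. The proof is in
Appendix~\ref{app:stable}.

\section{Related Works}

\noindent{\bf Structured Jacobians.}
The closest work is \cite{nf25}, from which we take the model and the volume
criterion. Other recent results rely on support, sparsity or higher-order
structure \cite{matthes25,zheng26}, on orthogonal columns together with further
conditions \cite{simon26}, or on analytic mixing of Laplace-like sources
\cite{mh26}. Their hypotheses are of a different kind. We know of no earlier
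weakening of SDI for J-VolMax.

\medskip\noindent{\bf Scattering and Matrix Factorization.}
The pointwise problem is determinant maximization over the $L_1$ ball. Its
solution was shown to be unique, up to signed permutations, when the data
contain the vertices \cite{be18}, and later under \eqref{eq:sdi} \cite{te21}.
Proposition~\ref{prop:sdi} adapts the latter argument. Theorem~\ref{thm:count}
also improves on that condition for the matrix problem. Hu and Huang
\cite{hh23} obtain global identifiability for a related volume criterion, with
one $L_1$ constraint per component and sparse random coefficients.
Cross-polytopes can be learned from uniform samples by a reduction to ICA
\cite{agr13}, and minimum-volume estimation of a simplex has been analyzed with
VC theory \cite{najafi21}. Those two works concern approximate recovery, whereas
Theorem~\ref{thm:count}(c) gives exact recovery. Its proof borrows the
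small-ball method \cite{km15}, offset Rademacher averages \cite{lrs15}, and the
concavity of moments of Gaussian mixtures \cite{ent18}.

\medskip\noindent{\bf Prescribing Derivatives.}
A gradient can be prescribed outside a set of small measure \cite{alberti91},
and there are analogues for diffeomorphisms \cite{ggh23}. Lemma~\ref{lem:local}
follows this idea and uses a corrugation of the kind familiar from convex
integration \cite{gromov86}. We give a direct construction, since we must also
respect the constraint and control the objective on the exceptional set.

\section{Worked Examples}\label{sec:ex}

We give three mixtures on $\cS=\R^d$, writing $u_i=\sign(z_i)$.

\medskip\noindent{\bf Mixture A: SDI holds, but J-VolMax has no optimizer.}
Let $d=2$, let $z_1,\dots,z_8$ be the points $(\pm0.85,\pm0.15)$ and
$(\pm0.15,\pm0.85)$, and set $f_i(s)=z_i^\top s+0.1\,u_{i1}\sin s_1$. Every
gradient has $L_1$ norm $\omega=1+0.1\cos s_1$. With $w_1=w_2=\omega$,
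\[
\cC=\cB_1\cap\{y:\ |y_1|\le1-0.15/\omega,\ \ |y_2|\le0.85/\omega\}.
\]
Both bounds exceed $0.77>2^{-1/2}$, so SDI holds everywhere. Since $w_2$ depends
on $s_1$, J-VolMax has no optimal solution. Scaled J-VolMax identifies the
model.

\medskip\noindent{\bf Mixture B: LDI holds, but SDI does not.}
Take a dense $Z$ satisfying LDI with $\|z_i\|_1=1$ for all $i$, such as the one
with $m=d^2$ in Appendix~\ref{app:det}. For arbitrary $C^1$ functions $\psi_i$
with $\|\nabla\psi_i\|_2\le1$, set
\[
f_i(s)=z_i^\top s+t\big[u_{i1}\sin s_1+\psi_i(s-u_iu_i^\top s/d)\big].
\]
For small $t>0$, this is an embedding and $\sign(\nabla f_i)=u_i$. Hence
$\|\nabla f_i\|_1=u_i^\top\nabla f_i=1+t\cos s_1$. By Lemma~\ref{lem:perturb},
LDI holds everywhere with $w_k=1+t\cos s_1$. If $m<d2^d$, SDI holds nowhere.
Deleting the sine term makes the weights constant, and then J-VolMax itself
identifies the model.

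\medskip\noindent{\bf Mixture C: random features.}
Let $f_i(s)=\psi(a_i^\top s+b_i)$, where
$\psi'(t)=\operatorname{dist}(t,2\mathbb Z)^{1/d}$. Draw $a_i$ uniformly from
$\bd(\cB_1)$ and $b_i$ uniformly from $[0,2]$, all independently. Almost surely,
any $d$ of the $a_i$ are linearly independent and at most $d$ gradients vanish
at any point. So $f$ is an embedding for $m\ge2d$. At each $s$ the gradients are
independent and uniform in $\cB_1$, and Theorem~\ref{thm:stable}(b) applies. By
the proof of Theorem~\ref{thm:count}(a), SDI at $s$ would put the entrywise
absolute values of more than $d$ gradients on one affine hyperplane. That event
has probability zero.

\section{Conclusion}

Measuring diversity in matrix space reduces the number of dense features needed
for identifiability from exponential to quadratic, which is the right order for
Jacobian volume maximization. A learned local scale makes the guarantee
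effective for arbitrary weights, and the error grows linearly with the
optimality gap and the defect.

\medskip\noindent{\bf Limitations and Future Works.}
The results are at the population level, for noiseless data and $C^1$ learners.
We give no experiments and no efficient algorithm for \eqref{eq:crit}. The
constants in Theorem~\ref{thm:count}(c) are not optimized. For $d\ge4$, the
least number of rows of a dense aligned matrix lies between $d(d-1)/2+1$ and
$d^2$, and we do not know its exact value.

\begin{thebibliography}{99}\small
\bibitem{hp99} A. Hyv\"arinen and P. Pajunen. Nonlinear independent component
analysis: Existence and uniqueness results. \emph{Neural Networks}, 1999.
\bibitem{hst19} A. Hyv\"arinen, H. Sasaki and R. Turner. Nonlinear ICA using
auxiliary variables and generalized contrastive learning. \emph{AISTATS}, 2019.
\bibitem{kkmh20} I. Khemakhem, D. Kingma, R. Monti and A. Hyv\"arinen.
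Variational autoencoders and nonlinear ICA: A unifying framework.
\emph{AISTATS}, 2020.
\bibitem{znz22} Y. Zheng, I. Ng and K. Zhang. On the identifiability of
nonlinear ICA: Sparsity and beyond. \emph{NeurIPS}, 2022.
\bibitem{brady23} J. Brady et al. Provably learning object-centric
representations. \emph{ICML}, 2023.
\bibitem{ima21} L. Gresele et al. Independent mechanism analysis, a new
concept? \emph{NeurIPS}, 2021.
\bibitem{simon26} M. C. Simon, P. Frossard and C. De Vleeschouwer. Unsupervised
disentanglement without compromises: How functional orthogonality enforces
identifiability. arXiv:2606.21385, 2026.
\bibitem{nf25} H.-S. Nguyen and X. Fu. Diverse influence component analysis: A
geometric approach to nonlinear mixture identifiability. arXiv:2510.17040, 2025.
\bibitem{te21} G. Tatli and A. T. Erdogan. Polytopic matrix factorization:
Determinant maximization based criterion and identifiability. \emph{IEEE Trans.
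Signal Process.}, 2021.
\bibitem{matthes25} S. Matthes, Z. Han and H. Shen. Mechanistic independence: A
principle for identifiable disentangled representations. arXiv:2509.22196, 2025.
\bibitem{zheng26} Y. Zheng, Z. Li, S. Fan, A. G. Wilson and K. Zhang. Diverse
dictionary learning. arXiv:2604.17568, 2026.
\bibitem{mh26} I. Manring and K. Huang. Kinks vs.\ smoothness: Identifiability
of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.
\bibitem{be18} E. Babatas and A. T. Erdogan. An algorithmic framework for sparse
bounded component analysis. \emph{IEEE Trans. Signal Process.}, 2018.
\bibitem{hh23} J. Hu and K. Huang. Global identifiability of $\ell_1$-based
dictionary learning via matrix volume optimization. \emph{NeurIPS}, 2023.
\bibitem{agr13} J. Anderson, N. Goyal and L. Rademacher. Efficient learning of
simplices. \emph{COLT}, 2013.
\bibitem{najafi21} A. Najafi et al. On statistical learning of simplices:
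Unmixing problem revisited. \emph{Ann. Statist.}, 2021.
\bibitem{km15} V. Koltchinskii and S. Mendelson. Bounding the smallest singular
value of a random matrix without concentration. \emph{IMRN}, 2015.
\bibitem{lrs15} T. Liang, A. Rakhlin and K. Sridharan. Learning with square
loss: Localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{ent18} A. Eskenazis, P. Nayar and T. Tkocz. Gaussian mixtures: Entropy
and geometric inequalities. \emph{Ann. Probab.}, 2018.
\bibitem{alberti91} G. Alberti. A Lusin type theorem for gradients.
\emph{J. Funct. Anal.}, 1991.
\bibitem{ggh23} P. Goldstein, Z. Grochulska and P. Haj{\l}asz. Constructing
diffeomorphisms and homeomorphisms with prescribed derivative.
arXiv:2312.13078, 2023.
\bibitem{gromov86} M. Gromov. \emph{Partial Differential Relations}. Springer,
1986.
\bibitem{behw89} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth.
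Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem{od14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.
\bibitem{mz03} R. Meir and T. Zhang. Generalization error bounds for Bayesian
mixture algorithms. \emph{JMLR}, 2003.
\end{thebibliography}

\appendix

\section{Preliminaries}

\subsection{Notation}\label{app:notation}

We write $[m]=\{1,\dots,m\}$, $e_k$ for the $k$th basis vector, and $\cB_q$ for
the closed unit $L_q$ ball of $\R^d$. The polar of a set $\cC$ is
$\cC^*=\{y:\langle y,z\rangle\le1\ \forall z\in\cC\}$, where
$\langle A,B\rangle=\tr(A^\top B)$ for matrices. The spectral, Frobenius and
nuclear norms are $\on{\cdot}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norm
$\rn{\cdot}$ is the $L_\infty\to L_\infty$ operator norm, so it is
submultiplicative. Right multiplication by a signed permutation preserves
$\cF(Z)$, $|\det|$, $\|\cdot\|_*$ and $\delta$.

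For a feasible point of \eqref{eq:crit}, let $V(s)=\log\det(M^\top M)$ at
$x=f(s)$. Since $M=J_fG$ with $G=J_h^{-1}\Lambda\in\cF(J_f)$,
\[
V(s)\le V^\star(s):=\max_{G\in\cF(J_f(s))}
\log\det\big(G^\top J_f(s)^\top J_f(s)G\big).
\]

\subsection{Background Facts}

Applying $\log\sigma\le\sigma-1$ and $\sigma\le(1+\sigma^2)/2$ to singular
values gives
\begin{equation}\label{eq:sv}
\log|\det H|\le\|H\|_*-d,\qquad
\|H\|_*\le\tr H+\tfrac12\|H-I\|_F^2 .
\end{equation}
Appendix~\ref{app:random} uses three published results. Below,
$\varepsilon_i$ are independent uniform signs.
\begin{enumerate}
\item[(F1)] \emph{Nets} \cite{behw89}. For each $c>0$ there is $C(c)$ with the
following property. For any distribution on $\R^D$, with probability at least
$3/4$, a sample of at least $C(c)D$ independent points meets every halfspace of
probability at least $c$.
\item[(F2)] \emph{Bonami's lemma} \cite[Chapter 9]{od14}. A polynomial $Y$ of
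degree at most two in the $\varepsilon_i$ has $\E Y^4\le81(\E Y^2)^2$.
\item[(F3)] \emph{Contraction} \cite[Lemma 5]{mz03}. If
$|a_i(\theta)-a_i(\theta')|\le|b_i(\theta)-b_i(\theta')|$ for all
$i,\theta,\theta'$, then for any function $c$,
\[
\E\sup_\theta\Big\{c(\theta)+\sum_i\varepsilon_ia_i(\theta)\Big\}\le
\E\sup_\theta\Big\{c(\theta)+\sum_i\varepsilon_ib_i(\theta)\Big\}.
\]
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:sdi}}

Let $H\in\cF(Z)$. For each sign vector $u$ we have $z_i^\top Hu\le1$ for all
$i$, so $Hu\in\cC^*\subseteq\sqrt d\,\cB_2$. Averaging $\|Hu\|_2^2$ over $u$
gives $\|H\|_F^2\le d$. Hence $\|H\|_*\le\sqrt d\,\|H\|_F\le d$. If equality
holds, all singular values are one and $H$ is orthogonal. By \eqref{eq:sdi}, $H$
then maps sign vectors to sign vectors. So each row of $H$ has both $L_1$ norm
and $L_2$ norm equal to one, which forces $H\in\cP$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

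We first describe the pointwise problem, and then show that the criteria reduce
to it.

\begin{lemma}\label{lem:point}
The function $V^\star$ is bounded and continuous. If every $J_f(s)$ is aligned,
then the maximizers defining $V^\star(s)$ are exactly $W(s)^{-1}\Pi$,
$\Pi\in\cP$, for a unique positive diagonal $W(s)$, which is continuous in $s$.
LDI implies alignment, with $W(s)$ given by its weights.
\end{lemma}

\begin{proof}
Write $J=J_f(s)$. For $G\in\cF(J)$ we have $\|JG\|_F^2\le m$, so
$V^\star\le d\log(m/d)$. Let $B$ be a $d\times d$ submatrix of $J$ of largest
absolute determinant. By Cramer's rule, the entries of $JB^{-1}$ lie in
$[-1,1]$, and this matrix contains $I$ as a submatrix. So $G=B^{-1}/d$ shows
that $V^\star\ge-2d\log d$. As $s'\to s$, the ratio $\rn{J_f(s')G}/\rn{JG}$
tends to one uniformly in $G\neq0$. This gives continuity.

Under alignment, every maximizer is $D\Pi$ with $\Pi\in\cP$ and $D$ a positive
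diagonal maximizer. Such a $D$ is unique, since $\cF(J)$ is convex and
$\log\det$ is strictly concave on positive diagonal matrices. If $s_n\to s$, the
matrices $D(s_n)$ are bounded. Every limit point is a nonnegative diagonal
maximizer at $s$, by continuity of $V^\star$, and so equals $D(s)$. Put
$W=D^{-1}$.

Under LDI with weight matrix $W$, we have $\cF(J)=W^{-1}\cF(Z)$. By
\eqref{eq:ldi} and \eqref{eq:sv}, the maximizers of $|\det H|$ on $\cF(Z)$ are
exactly the signed permutations.
\end{proof}

\begin{lemma}[Decoupling]\label{lem:local}
Let $f$ be any $C^1$ embedding, and consider either criterion. If it has a
feasible point of finite value, then its supremum is $\E V^\star(s)$.
Consequently, a feasible point is optimal if and only if $V(s)=V^\star(s)$ for
every $s\in\cS$.
\end{lemma}

\begin{proof}
The second claim follows from the first, because $V^\star-V$ is continuous and
nonnegative and $p$ charges every open set. For the first, fix $\epsilon>0$ and
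a feasible $(h,\Lambda)$ of finite value. Use $y=h(s)\in\Omega=h(\cS)$ as the
coordinate. Let $q$ be the density of $y$ and let $J(y)=J_{\hat f}(y)$.
Replacing $h$ by $\Phi\circ h$ replaces $J(y)$ by $J(y)J_\Phi(y)^{-1}$. For
invertible $G$, define
\[
U(y,G)=\log\det\big(G^\top J(y)^\top J(y)G\big)-2d\log\rn{J(y)G}.
\]
This function is continuous and invariant under scalar multiples of $G$, and
$\max_GU(y,G)=V^\star(y)$. Also, for some finite $c(y)$,
\begin{equation}\label{eq:cond}
U(y,G)\ge-c(y)-2d\log\big(\on{G}\on{G^{-1}}\big).
\end{equation}

\emph{Step 1: a model map on the open unit ball $B$.}
Fix $y_0$. We construct a smooth diffeomorphism $\phi$ of $\R^d$, equal to the
identity outside a compact subset of $B$, such that
\begin{equation}\label{eq:ball}
\frac1{|B|}\int_B\big[V^\star(y_0)-U(y_0,J_\phi(v)^{-1})\big]\,dv\le\epsilon .
\end{equation}
Let $G_0$ maximize $U(y_0,\cdot)$. Changing the sign of a column, assume
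$\det G_0>0$. By polar decomposition, $G_0^{-1}=e^{A_1}e^{A_2}$ for real
matrices $A_1,A_2$. Multiply the vector fields $A_jv$ by a smooth cutoff that is
compactly supported in $B$ and equals one near $0$. Composing their time-one
flows gives a diffeomorphism $\psi$, compactly supported in $B$, with
$\psi(v)=G_0^{-1}v$ on $rB$ for some $r\in(0,1)$.

For small $\alpha>0$, choose a smooth nondecreasing $\varrho$ that equals $r$ on
$[0,1-2\alpha]$ and $1$ on $[1-\alpha,\infty)$, with $\varrho'\le2/\alpha$. The
radial map $R(v)=\varrho(\|v\|_2)v$ is a diffeomorphism, and the singular values
of $J_R$ lie in $[r,3/\alpha]$. Put $\phi=\psi\circ R$. On $(1-2\alpha)B$ we have
$J_\phi^{-1}=G_0/r$, so the integrand in \eqref{eq:ball} vanishes. On the
remaining shell it is $O(\log(1/\alpha))$ by \eqref{eq:cond}. The shell has
volume $O(\alpha)$, so \eqref{eq:ball} holds for small $\alpha$.

\emph{Step 2: the scaled criterion.}
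Let $y_0$ be a Lebesgue point of $q$ with $q(y_0)>0$, and put
$\phi_t(y)=y_0+t\phi((y-y_0)/t)$. As $t\to0$, we have
$q(y_0+t\,\cdot)\to q(y_0)$ in $L^1(B)$. By \eqref{eq:ball} and the continuity
of $U$ and $V^\star$, every sufficiently small closed ball
$B_t=y_0+t\overline B\subset\Omega$ therefore satisfies
\[
\int_{B_t}\big[V^\star(y)-U(y,J_{\phi_t}(y)^{-1})\big]q(y)\,dy
\le2\epsilon\int_{B_t}q(y)\,dy .
\]
By Vitali's covering theorem, countably many disjoint balls of this kind cover
$q$-almost all of $\Omega$. As $V^\star-V$ is integrable, finitely many of them
have a union $A$ with $\int_{\Omega\setminus A}(V^\star-V)q\le\epsilon$. Let
$\Phi$ be the corresponding $\phi_t$ on each of these balls, and the identity
elsewhere. It is a diffeomorphism of $\Omega$.

Take a continuous $\chi:\Omega\to[0,1]$, supported in the interior of $A$ and
equal to one on the support of $\Phi-\mathrm{id}$. Set
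\[
\Lambda'=\frac{\chi}{\rn{JJ_\Phi^{-1}}}\,I+(1-\chi)\Lambda .
\]
Where $\chi<1$ we have $J_\Phi=I$, so $(\Phi\circ h,\Lambda')$ is feasible by
the triangle inequality. Its integrand is $U(y,J_\Phi^{-1})$ where $\chi=1$, is
$V$ outside $A$, and is bounded on $A$ uniformly in $\chi$. If $\chi=1$ on
enough of $A$, its value is at least $\E V^\star-4\epsilon$. This proves the
lemma for Scaled J-VolMax.

\emph{Step 3: removing the scale.}
For J-VolMax we start from $\Lambda\equiv I$. Then $\Lambda'=\lambda I$, where
$\lambda$ is positive, continuous, and equal to one outside a compact subset of
$\Omega$. Rename $\Phi\circ h$ as $h$, update $y$, $q$ and $J$ accordingly, and
extend $\lambda$ by one to $\R^d$. Feasibility reads $\lambda\rn{J}\le1$.

Choose a smooth function $a$ on $\R^d$, constant outside a compact set, with
$e^{\epsilon}\le\lambda a\le e^{2\epsilon}$. Let $a_0=\min a>0$ and $b=\max a$.
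Let $\nu$ be a smooth $1$-periodic function of mean one, with
$0\le\nu\le2/\alpha$, supported on an interval of length $\alpha$ in each
period. Let $\sigma$ be the periodic function with $\sigma'=1-\nu$ and
$\sigma(0)=0$, so that $|\sigma|\le1$. For $\ell>0$ and $\tau\in[0,1]$, define
\[
\Psi_k(y)=by_k-(b-a(y))\,\ell\,\sigma(y_k/\ell+\tau),\qquad k\in[d].
\]
Then $J_\Psi=D+O(\ell)$ uniformly in $y$ and $\tau$, where $D$ is diagonal and
\[
D_{kk}=a(y)+(b-a(y))\,\nu(y_k/\ell+\tau)\ge a(y).
\]
For small $\ell$, the symmetric part of $J_\Psi$ is positive definite on all of
$\R^d$, so $\Psi$ is injective with invertible Jacobian. Moreover,
$\rn{J_\Psi^{-1}}\le(1+O(\ell))/a\le\lambda$. Hence $\rn{JJ_\Psi^{-1}}\le1$, and
$\Psi\circ h$ is feasible for J-VolMax. Its integrand falls short of that of
$(h,\lambda I)$ by
\[
2\log\det(\lambda J_\Psi)\le4d\epsilon
+2\sum_{k=1}^d\log\Big(1+\frac b{a_0}\nu(y_k/\ell+\tau)\Big)+O(\ell).
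\]
For each $y$, the sum has average at most $d\alpha\log(1+2b/(a_0\alpha))$ over
$\tau$. By Fubini's theorem, its expectation under $q$ obeys the same bound for
some $\tau$. Taking $\alpha$ and $\ell$ small gives a value of at least
$\E V^\star-(4d+5)\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:point} and~\ref{lem:local}, a pair $(h,\Lambda)$ is feasible
and optimal if and only if
\begin{equation}\label{eq:opt}
J_h(s)=\Lambda(f(s))\,\Pi(s)^\top W(s)\quad\text{with }\Pi(s)\in\cP,
\qquad\forall s\in\cS .
\end{equation}
In that case $\Pi(s)$ is continuous, hence constant. So there is a permutation
$\pi$ such that $\partial h_k/\partial s_j=0$ for $j\ne\pi(k)$, while
$\partial h_k/\partial s_{\pi(k)}$ is nonzero with constant sign. The slices of
$\cS$ are connected, so $h_k=\rho_k(s_{\pi(k)})$ with $\rho_k$ strictly
monotone.

Conversely, let $h$ be disentangled, for example the identity. Then $J_hW^{-1}$
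is a continuous field of monomial matrices, so \eqref{eq:opt} holds for a
continuous $\Lambda$. This proves (a).

When $\Lambda\equiv I$, \eqref{eq:opt} gives
$w_{\pi(k)}(s)=|\rho_k'(s_{\pi(k)})|$, so the weights are separable. If they are
separable, taking $h_k$ to be a primitive of $w_k$ satisfies \eqref{eq:opt}.
This proves (b).

For (c), let $G$ be a maximizer that is not monomial. Then $h(s)=G^{-1}s$ with
$\Lambda\equiv I$ attains $V^\star$ everywhere and is not disentangled.
\end{proof}

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}

\subsection{Deterministic Bounds}\label{app:det}

Let $Z$ be dense with rows in $\cB_1$, and let $u_i=\sign(z_i)$. For small $t$,
the $i$th row of $Z(I+tE)$ has $L_1$ norm $\|z_i\|_1+t\,z_i^\top Eu_i$.
Therefore
\begin{equation}\label{eq:lin}
z_i^\top Eu_i\le0\ \ \forall i\quad\Longrightarrow\quad
I+tE\in\cF(Z)\ \text{ for all small }t>0 .
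\end{equation}

\begin{lemma}\label{lem:perturb}
Let $Z$ satisfy \eqref{eq:ldi}, with rows in $\cB_1$. For sign vectors
$u_1,\dots,u_m$, consider the property
\begin{equation}\label{eq:rigid}
\tr E\ge0\ \text{ and }\ z_i^\top Eu_i\le0\ \ \forall i
\quad\Longrightarrow\quad E=0 .
\end{equation}
\begin{enumerate}
\item[(i)] If $Z$ is dense, then \eqref{eq:rigid} holds with $u_i=\sign(z_i)$.
\item[(ii)] If \eqref{eq:rigid} holds, then every $Z'$ close enough to $Z$ with
$u_i^\top z_i'=\|z_i'\|_1=1$ for all $i$ satisfies \eqref{eq:ldi}.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $E$ satisfy the premise. For all small $t>0$, the matrix $I+tE$ lies in
$\cF(Z)$ by \eqref{eq:lin}, and $\|I+tE\|_*\ge\tr(I+tE)\ge d$. So all these
matrices lie in $\cP$, and $E=0$.

(ii) Otherwise there are such matrices $Z_n\to Z$, with rows $z_{n,i}^\top$,
and $H_n\in\cF(Z_n)\setminus\cP$ with $\|H_n\|_*\ge d$. Since $\cF(Z)$ is
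bounded, $Z$ has rank $d$, and so the $H_n$ are bounded. By \eqref{eq:ldi}, a
subsequence converges to a signed permutation, which we may take to be $I$. Put
$E_n=H_n-I\ne0$. Feasibility gives $z_{n,i}^\top E_nu_i\le0$, and \eqref{eq:sv}
gives $\tr E_n\ge-\frac12\|E_n\|_F^2$. A limit point of $E_n/\|E_n\|_F$ then
contradicts \eqref{eq:rigid}.
\end{proof}

\begin{proof}[Proof of (a)]
By \eqref{eq:sdi}, each sign vector $u$ lies in
$\cC^*=\{y:z_i^\top y\le1\ \forall i\}$ and on the boundary of a Euclidean ball
containing $\cC^*$. So $u$ is a vertex of $\cC^*$, and $z_i^\top u=1$ for at
least $d$ indices $i$. For $z_i\in\cB_1$ without zero entries, this equality
forces $\|z_i\|_1=1$ and $u=\sign(z_i)$. Different sign vectors thus use
disjoint sets of rows, and $m\ge d2^d$.
\end{proof}

\begin{proof}[Proof of (b)]
If $m<d^2$, the equations $z_i^\top Eu_i=0$ have a nonzero solution $E$. After a
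change of sign, $\tr E\ge0$. By Lemma~\ref{lem:perturb}(i), a dense $Z$ cannot
then satisfy LDI.

For the construction, define sign vectors in $\R^{d-1}$ by $v_0=\mathbf 1$ and
$v_j=2e_j-\mathbf 1$ for $j\in[d-1]$. They span $\R^{d-1}$, and
\begin{equation}\label{eq:comb}
(d-3)v_0+v_1+\dots+v_{d-1}=0,
\end{equation}
with all coefficients positive because $d\ge4$. For $k\in[d]$ and $0\le j<d$,
let $u_{kj}\in\{\pm1\}^d$ be $v_j$ with a $1$ inserted in position $k$, and let
$z_{kj}=e_k$.

For this $Z$, the set $\cF(Z)$ consists of the matrices with rows in $\cB_1$.
They satisfy $\|H\|_*\le\sqrt d\,\|H\|_F\le d$, and equality makes $H$
orthogonal and hence a signed permutation. So \eqref{eq:ldi} holds. To check
\eqref{eq:rigid}, let $E_{k,-k}$ be row $k$ of $E$ without its diagonal entry.
The premise gives $E_{kk}+\langle E_{k,-k},v_j\rangle\le0$ for all $k,j$. By
\eqref{eq:comb}, $E_{kk}\le0$, and so $\tr E\ge0$ forces $E_{kk}=0$. Using
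\eqref{eq:comb} again, every $\langle E_{k,-k},v_j\rangle$ vanishes, so $E=0$.

By Lemma~\ref{lem:perturb}(ii), the $d^2$ dense rows
$z'_{kj}=(1-dt)e_k+t\,u_{kj}$ satisfy LDI for small $t>0$.
\end{proof}

\begin{proof}[Proof of (d)]
Suppose a disentangled encoder is optimal, and let $J_f(s)$ be dense. Then
$Z=M(f(s))$ is dense. By Lemma~\ref{lem:local}, $I$ maximizes $|\det H|$ on
$\cF(Z)$. The matrices $aI+A$ with $A$ skew-symmetric form a space of dimension
$d(d-1)/2+1>m$. So this space contains some $E\ne0$, with $a\ge0$, such that
$z_i^\top Eu_i=0$ for all $i$. By \eqref{eq:lin}, $I+tE\in\cF(Z)$ for small
$t>0$. But
\[
(I+tE)^\top(I+tE)=(1+ta)^2I+t^2A^\top A
\]
has determinant larger than one, a contradiction.
\end{proof}

\subsection{Random Configurations}\label{app:random}

Rescale so that $\E|\xi|=1$, and let $X\in\R^d$ have independent entries
distributed as $\xi$. All constants below depend only on the law of $\xi$. We
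consider a block $Z$ of $n=Cd^2$ rows, with $C$ a large integer, and write
$\E_n$ for the average over the block. Lemma~\ref{lem:near} controls feasible
matrices whose trace is close to $d$. Lemma~\ref{lem:far} will reduce the
general case to that one.

\begin{lemma}\label{lem:near}
There is a constant $K\ge1$ such that, for $C$ large, with probability at least
$3/4$,
\begin{equation}\label{eq:near}
\|G-I\|_F\le K(d-\tr G)\qquad\forall G\in\cF(Z).
\end{equation}
\end{lemma}

\begin{proof}
Let $u=\sign(X)$ and $z=X/\|X\|_1$. The signs $u_j$ are independent of the
moduli $|X_j|$. Fix $E$ with $\tr E=0$ and $\|E\|_F=1$. Then
\[
Y:=X^\top Eu=\sum_jE_{jj}(|X_j|-1)
+\sum_{j<k}u_ju_k\big(E_{jk}|X_j|+E_{kj}|X_k|\big).
\]
The summands are centered and orthogonal, so $\E Y=0$ and
$\E Y^2\ge\operatorname{Var}|\xi|>0$. The first sum has independent terms, so
its fourth moment is at most $3\E(|\xi|-1)^4$. By (F2), applied conditionally on
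the moduli, the fourth moment of the second sum is at most
\[
81\,\E\Big(2\sum_{j\ne k}E_{jk}^2X_j^2\Big)^2\le324\,\E\xi^4 .
\]
So $\E Y^4$ is bounded by a constant. By H\"older's inequality,
$\E Y_+=\frac12\E|Y|\ge\frac12(\E Y^2)^{3/2}(\E Y^4)^{-1/2}$. The
Paley--Zygmund inequality for $Y_+$ now gives a constant $c>0$ with
$\Prob(Y\ge c)\ge2c$. Markov's inequality gives $\Prob(\|X\|_1>d/c)\le c$.
Hence
\[
\Prob\big(d\,z^\top Eu\ge c^2\big)\ge c .
\]
This event says that $zu^\top$ lies in a halfspace of $\R^{d\times d}$. By (F1),
with probability at least $3/4$,
\[
\max_{i\le n}d\,z_i^\top Eu_i\ge c^2\|E\|_F\quad\text{for all traceless }E .
\]
On that event, write $G\in\cF(Z)$ as $(\tr G/d)I+E$. Since $z_i^\top u_i=1$, we
get $d\ge\max_id\,z_i^\top Gu_i\ge\tr G+c^2\|E\|_F$. Finally,
$\|G-I\|_F\le\|E\|_F+(d-\tr G)/\sqrt d$, so $K=1+c^{-2}$ works.
\end{proof}

\begin{lemma}\label{lem:far}
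There is a constant $\beta>0$ with the following property. Let
$\mu_j=\E_n|X_j|-1$, where $X_j$ is the $j$th coordinate of $X$. For any $t_0>0$
and $C$ large enough in terms of $t_0$, with probability at least $3/4$ there
are $\zeta_1,\dots,\zeta_d\ge0$ such that $\sum_j(\zeta_j+|\mu_j|)\le t_0$ and
\begin{equation}\label{eq:far}
\E_n|\theta^\top X|\ge(1+\mu_j-\zeta_j)\|\theta\|_2
+\frac\beta2\big(\|\theta\|_2-\theta_j\big)
\end{equation}
for all $j$ and all $\theta\in\R^d$ with $\theta_j=\|\theta\|_\infty$.
\end{lemma}

\begin{proof}
By homogeneity, take $\|\theta\|_2=1$. Let $q=(\theta_k^2)_k$, a point of the
simplex. Conditioning on the scales $T_k$ of the coordinates gives
\[
\E|\theta^\top X|=\Gamma(q):=\sqrt{2/\pi}\;\E\Big(\sum_kq_kT_k\Big)^{1/2}.
\]
The function $\Gamma$ is concave and $\Gamma(e_k)=1$. Since $T$ is not constant,
strict concavity of the square root gives $\Gamma((e_k+e_l)/2)=1+\beta$ for
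$k\neq l$, with $\beta>0$. If $q_j\le1/2$, then $q$ is a convex combination of
such midpoints, so $\Gamma(q)\ge1+\beta$. Otherwise
\[
q=(2q_j-1)e_j+\sum_{k\ne j}2q_k\,\frac{e_j+e_k}2,
\]
so $\Gamma(q)\ge1+2\beta(1-q_j)$. In both cases,
\begin{equation}\label{eq:pop}
\E\big[|\theta^\top X|-|X_j|\big]\ge\beta(1-\theta_j).
\end{equation}
Define
\[
\zeta_j=\sup_{\|\theta\|_2=1}\Big\{(\E-\E_n)\big[|\theta^\top X|-|X_j|\big]
-\frac\beta4\|\theta-e_j\|_2^2\Big\}\ge0 .
\]
As $\|\theta-e_j\|_2^2=2(1-\theta_j)$, inequality \eqref{eq:far} follows from
\eqref{eq:pop}.

It remains to bound $\zeta_j$. Let $X^{(1)},\dots,X^{(n)}$ be the samples in the
block, and let $b=\frac1n\sum_i\varepsilon_iX^{(i)}$. Symmetrization and (F3)
give
\[
\E\zeta_j\le\E\sup_{y\in\R^d}\Big\{2y^\top b-\frac\beta4\|y\|_2^2\Big\}
=\frac4\beta\,\E\|b\|_2^2=\frac{4d\,\E\xi^2}{\beta n}.
\]
Also $\E|\mu_j|\le(\E\xi^2/n)^{1/2}$. Therefore
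$\E\sum_j(\zeta_j+|\mu_j|)\le4\E\xi^2/(\beta C)+(\E\xi^2/C)^{1/2}$, and Markov's
inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of (c)]
Choose $t_0>0$ so small that
\begin{equation}\label{eq:t0}
(K+1)t_0\le\min\{1,\beta/4\},\qquad K(1+12/\beta)t_0<1/K .
\end{equation}
Then choose $C$ for both lemmas. With probability at least $1/2$, both
conclusions hold. We show that the block then has margin
$\kappa_0=\min\{t_0,1/(2K)\}$.

Let $H\in\cF(Z)$ and $t=d-\|H\|_*$, which a priori may be negative. We must show
that $\kappa_0\delta(H)\le t$. This is clear if $t>t_0$, so assume $t\le t_0$.

\emph{Merging the columns.}
Let $h_k$ be the columns of $H$. After changing their signs, we may choose
indices $j(k)$ with $H_{j(k),k}=\|h_k\|_\infty$. Put
\[
\Delta=\sum_k\big(\|h_k\|_2-\|h_k\|_\infty\big),\qquad
a_j=\sum_{k:\,j(k)=j}\|h_k\|_2,
\]
and let $G$ have $j$th column $\sum_{k:\,j(k)=j}h_k$. By the triangle
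inequality, $G\in\cF(Z)$ and $\sum_ja_j\ge\|H\|_*\ge d-t_0$. Moreover,
$\tr G=\sum_ja_j-\Delta$ and $0\le a_j-G_{jj}\le\Delta$. So \eqref{eq:near}
gives
\begin{equation}\label{eq:merge}
\|G-I\|_F\le K(t_0+\Delta),\qquad\max_j|a_j-1|\le(K+1)(t_0+\Delta).
\end{equation}

\emph{Bounding $\Delta$.}
Feasibility of $H$ means that $\sum_k|h_k^\top X|\le\|X\|_1$ for every sample in
the block. Averaging, and applying \eqref{eq:far} to each column, we get
\[
\sum_ja_j(1+\mu_j-\zeta_j)+\frac\beta2\Delta\le\sum_j(1+\mu_j).
\]
By \eqref{eq:merge} and \eqref{eq:t0}, it follows that
\begin{align*}
\frac\beta2\Delta
&\le\sum_j(1-a_j)+\sum_j(1-a_j)\mu_j+\sum_ja_j\zeta_j\\
&\le t_0+t_0\big(1+(K+1)(t_0+\Delta)\big)\ \le\ 3t_0+\frac\beta4\Delta .
\end{align*}
Thus $\Delta\le12t_0/\beta$, and so $\|G-I\|_F<1/K\le1$.

\emph{Conclusion.}
In particular, $G$ has no zero column, so $k\mapsto j(k)$ is a bijection. Hence
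$G$ is $H$ times a signed permutation, and $\|G\|_*=d-t$. By \eqref{eq:near} and
\eqref{eq:sv},
\[
\|G-I\|_F\le K(d-\tr G)\le Kt+\frac K2\|G-I\|_F^2\le Kt+\frac12\|G-I\|_F .
\]
So $\delta(H)\le\|G-I\|_F\le2Kt$, as required.

Adding rows only shrinks $\cF(Z)$. The full matrix therefore has margin
$\kappa_0$ as soon as one of $\lfloor m/n\rfloor$ independent blocks does.
\end{proof}

\section{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

We first check that the defect measures the failure of LDI.

\begin{lemma}\label{lem:margin}
If $Z$ satisfies LDI, then $\eta_\kappa(Z)=0$ for some $\kappa>0$.
\end{lemma}

\begin{proof}
The set $\cF(Z)$ is a polytope of Frobenius diameter at most $2d$. Choose
$c\in(0,1/2]$ such that its vertices outside $\cP$ have nuclear norm at most
$d-c$. Given $H\in\cF(Z)$, take an orthogonal $Q$ with
$\langle Q,H\rangle=\|H\|_*$, and let $\Pi\in\cP$ be nearest to $Q$. Distinct
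signed permutations are at distance at least $2$. So any other $\Pi'\in\cP$ has
$\langle Q,\Pi'\rangle=d-\frac12\|Q-\Pi'\|_F^2\le d-\frac12$. Write
$H=(1-t)\Pi+tH'$, with $t\in[0,1]$ and $H'$ a convex combination of vertices
other than $\Pi$. Then $\|H\|_*\le d-ct$ and $\delta(H)\le2dt$, so
$\kappa=c/(2d)$ works.
\end{proof}

\begin{proof}[Proof of (a)]
We have $M=ZH$ with $H\in\cF(Z)$. Also $V^\star\ge\log\det(Z^\top Z)$, since the
rows of $Z$ lie in $\cB_1$. By \eqref{eq:sv} and \eqref{eq:defect},
\[
V^\star-V\ge-2\log|\det H|\ge2(d-\|H\|_*)
\ge2\big(\kappa\,\delta(H)-\eta_\kappa(Z)\big).
\]
As $\delta\le1$ and $V^\star\ge V$, this gives
$\delta(H)\le(V^\star-V)/(2\kappa)+\min\{1,\eta_\kappa(Z)/\kappa\}$. By
Lemma~\ref{lem:local}, $\E[V^\star-V]\le\epsilon$.
\end{proof}

\begin{proof}[Proof of (b)]
By Fubini's theorem, it suffices to fix $s$. Write $z_i=R_i\bar z_i$, where
$R_i^d$ is uniform on $[0,1]$ and $\bar z_i$ is independent of it and uniform on
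$\bd(\cB_1)$. Order the rows by decreasing $R_i$. The directions remain
independent of one another and of the radii. Extend them to an infinite
independent sequence.

Take $n=Cd^2$ and $\kappa_0$ from Theorem~\ref{thm:count}(c) for the Laplace
law. Let $N$ be the least multiple of $n$ such that the first $N$ directions
have margin $\kappa_0$. Then $\Prob(N>kn)\le2^{-k}$, so $\E N\le2n$.

Suppose $N\le m/2$, and let $r$ be the $N$th largest radius. If $H\in\cF(Z)$,
then $rH$ is feasible for the first $N$ directions. So
$r\|H\|_*+\kappa_0\delta(rH)\le d$. Since
$\delta(H)\le\delta(rH)+(1-r)\|H\|_*$ and $\|H\|_*\le d/r$, we obtain
\[
\eta_{\kappa_0}(Z)\le2d(r^{-1}-1)\le2(r^{-d}-1).
\]
Given $N$, the variable $r^d$ has law $\mathrm{Beta}(m-N+1,N)$. Hence
$\E[r^{-d}-1\mid N]=N/(m-N)\le2N/m$, and
\[
\E\min\{1,\eta_{\kappa_0}(Z)/\kappa_0\}
\le\frac{4\,\E N}{\kappa_0m}+\Prob(N>m/2)\le\frac{12Cd^2}{\kappa_0m}.\qedhere
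\]
\end{proof}

\begin{proof}[Proof of (c)]
Suppose $\delta(H(s_0))\ge1/4$ for some $s_0$. Then $\delta(H)\ge1/8$ at all
points of the cube within distance $1/(8L)$ of $s_0$. This bounds $\mathrm{err}$
below by a positive constant depending only on $(d,p_0,L)$. Below that
threshold, $\delta(H)<1/4$ everywhere. By continuity, the signed permutation
$\Pi$ nearest to $H(s)$ is then constant, and
$\|H^{-1}-\Pi^\top\|_F\le\frac43\delta(H)<\frac13$.

Let $\pi(k)$ be the position of the nonzero entry in row $k$ of $\Pi^\top$.
Since $J_h=\Lambda H^{-1}W$, the Jacobian $J_h$ is bounded, the derivative
$\partial h_k/\partial s_{\pi(k)}$ is nonzero with constant sign, and
$|\partial h_k/\partial s_j|\le2L\,\delta(H)$ for $j\ne\pi(k)$. Let $\rho_k$ be
the average of $h_k$ over all coordinates other than $s_{\pi(k)}$. It is
strictly monotone. Averaging over one coordinate at a time gives
\[
\int_\cS|h_k(s)-\rho_k(s_{\pi(k)})|\,ds
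\le\sum_{j\ne\pi(k)}\int_\cS\Big|\frac{\partial h_k}{\partial s_j}\Big|\,ds
\le\frac{2dL}{p_0}\,\mathrm{err}.\qedhere
\]
\end{proof}

\end{document}
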